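\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\V}{\mathcal V}
\newcommand{\RM}{\mathrm{RM}}

\begin{document}

\title[Sharp limits of auxiliary space preconditioning]
{Sharp limits of auxiliary space preconditioning for nearly incompressible elasticity with linear tetrahedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{65F08, 65N30, 65N55, 68Q17}
\keywords{linear elasticity, preconditioning, auxiliary space, lower bounds}

\begin{abstract}
We determine how well scalar problems can precondition pure traction elasticity, discretized by conforming linear elements on quasi-uniform tetrahedral meshes of a cube. Consider preconditioners $PL^{-1}P^T$, where $L$ is any grounded weighted graph Laplacian and $P$ has on average at most $s$ nonzero entries in each of its $n$ rows. For $C\log n\le s\le cn^{2/3}$, the best condition number on the worst mesh has exact order $1+\lambda/s$, where $\lambda$ is the Lam\'e coefficient. The lower bound holds on meshes that are free of locking. We also construct locking-free meshes on which no linear preconditioner with $O(n)$ work and parallel depth $n^{o(1)}$ is uniform in $\lambda$.
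\end{abstract}

\maketitle

\section{Introduction}

Nearly incompressible elasticity poses two numerical problems. The discretization may lock as the Lam\'e coefficient $\lambda$ grows \cite{BS}, and the solver may slow down. Preconditioners that are uniform in $\lambda$ are known for several stable discretizations \cite{Sch,FMSW,AHLZ}. Their analysis uses a discrete inf-sup condition, and for multigrid also a local decomposition of the divergence-free fields; see \cite{LWXZ}.

The auxiliary space method \cite{Nep,Xu} suggests another route, which is to hand the problem to scalar Laplace solvers. This succeeds in $H(\curl)$ and $H(\dv)$ \cite{HX}. Brannick and Cho \cite{BC} followed this route for planar elasticity with linear elements. They mapped a displacement to its edge strains, regarded as the coefficients of a scalar generalized finite element function. They obtained a condition number that is independent of the mesh size and grows linearly in $\lambda$, and their experiments show the same growth.

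We ask whether a better choice of scalar problems and transfer operators can remove this growth, and we answer the question in three dimensions, for pure traction on a cube. Allow any number of exact solves with arbitrary weighted graph Laplacians, combined additively through transfer matrices with $sn$ nonzero entries in total, where $n$ is the number of unknowns. For $1\le s\le cn^{2/3}$ there are quasi-uniform meshes on which the condition number is always at least of order $1+\lambda/s$. This order is attained on every quasi-uniform mesh once $s\ge C\log n$. A second theorem covers all linear preconditioners that are applied with $O(n)$ work in $n^{o(1)}$ parallel steps: on suitable meshes none of them is uniform in $\lambda$. In both lower bounds the coefficients are constant, the setup is free of charge, and the discretization does not lock. A robust discretization therefore need not have a robust preconditioner with the work and depth of a parallel V-cycle.

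The closest earlier result that we know is that of Kyng and Zhang \cite{KZ}, who reduce general linear systems to truss stiffness matrices. Their trusses are not well-shaped meshes, and the conclusion is conditional on general systems being hard. Unconditional bounds are known for methods that see the matrix only through products \cite{DEM}. Our bounds need no complexity assumption, and the preconditioner may depend on the matrix in any way.

There are two main steps. The first uses edge strains in the direction opposite to \cite{BC}: it makes elasticity an auxiliary space for $I+\lambda G^TG$, for any bounded local matrix $G$ on a cubic grid. The second shows that an inverse graph Laplacian is, up to a factor of two, a matrix of low rank plus a sum of sparse matrices of rank one.

Section 2 fixes the setting and states the results. Section 3 constructs the meshes and proves the spectral equivalence. Section 4 contains the two bounds for scalar auxiliary spaces, and Section 5 treats general linear preconditioners.

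\section{Linear elasticity}

Let $\Omega=(0,1)^3$. With shear modulus $1/2$ and $\lambda\ge0$, the pure traction problem has the bilinear form
\[
a_\lambda(u,v)=(\varepsilon(u),\varepsilon(v))+\lambda(\dv u,\dv v),
\qquad \varepsilon(u)=\tfrac12(\nabla u+\nabla u^T).
\]
Its kernel is the space $\RM$ of rigid modes. We write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_k$ and $|\cdot|_k$ for Sobolev norms and seminorms, and $|\cdot|$ for Euclidean and Frobenius norms. The constants in $\lesssim$ and $\simeq$ are absolute, except in Section \ref{sec:upper}. Inequalities between symmetric matrices refer to their quadratic forms.

A conforming tetrahedral mesh of $\Omega$ with maximal diameter $h$ is \emph{$\gamma$-regular} if each element contains a ball of radius $h/\gamma$. Let $\V$ be the space of continuous piecewise linear vector fields, $n=\dim\V$, and $A_\lambda$ the matrix of $a_\lambda$ in the nodal basis. We call the mesh \emph{locking-free} if for each $u\in H^2(\Omega)^3$ there is $u_h\in\V$ with
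\begin{equation}\label{eq:lock}
|u-u_h|_1\lesssim h|u|_2,\qquad \|\dv(u-u_h)\|\lesssim h|\dv u|_1 .
\end{equation}
The Galerkin error in the energy norm is then at most a constant times $h(|u|_2+\sqrt\lambda\,|\dv u|_1)$, for every $\lambda$.

A preconditioner is a symmetric positive semidefinite matrix $B$. The condition number $\kappa(BA_\lambda)\in[1,\infty]$ is the infimum of $\beta/\alpha$ over positive $\alpha,\beta$ such that $\alpha A_\lambda^+\le B\le\beta A_\lambda^+$ on the range of $A_\lambda$. Here $A_\lambda^+$ is the pseudoinverse.

A \emph{scalar auxiliary space preconditioner of density $s$} is a matrix
\begin{equation}\label{eq:class}
B=PL^{-1}P^T,
\end{equation}
where $P$ has at most $sn$ nonzero entries and $L$ is symmetric positive definite, of any order, with nonpositive off-diagonal entries. Thus $L$ may be any grounded weighted graph Laplacian, unrelated to the mesh. Up to spectral equivalence this includes scalar finite element Laplacians on shape-regular meshes \cite{BHV}. Sums of preconditioners \eqref{eq:class} have the same form, and their densities add. So the class contains Jacobi smoothers, BPX and Hiptmair--Xu type methods, and additive Schwarz methods with factored local inverses. By Korn's inequality, three Laplacians with $P=I$ give $\kappa\lesssim1+\lambda$. This is the order obtained in \cite{BC}, although the transfer operator used there involves a global projection.

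\begin{theorem}\label{thm:main}
\textup{(a)} There are absolute constants $\gamma_0,c,C>0$ with the following property. For every $s\ge1$ and every integer $m\ge C\sqrt s$ there is a $\gamma_0$-regular locking-free mesh with $n\simeq m^3$ on which
\[
\kappa(BA_\lambda)\ge c\,(1+\lambda/s)
\]
for all $\lambda\ge0$ and all scalar auxiliary space preconditioners $B$ of density $s$.

\textup{(b)} For every $\gamma$ there is $C_\gamma$ such that, for every $\gamma$-regular mesh, every $\lambda\ge0$ and $C_\gamma\log n\le s\le n^{2/3}$, some scalar auxiliary space preconditioner of density $s$ satisfies
\[
\kappa(BA_\lambda)\le C_\gamma(1+\lambda/s).
\]
\end{theorem}

A dense matrix may still be cheap to apply, so we also consider a more general model. A \emph{linear circuit} is a directed acyclic graph with real labels on its edges and with disjoint sets of input and output vertices. Each vertex other than an input computes the linear combination of its predecessors given by the labels. The \emph{work} $W$ is the number of edges, and the \emph{depth} $\Delta$ is the length of the longest path. For example, a geometric V-cycle with a fixed number of Jacobi steps has $W=O(n)$ and $\Delta=O(\log n)$.

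\begin{theorem}\label{thm:circuit}
There are an absolute constant $c>0$ and a sequence of $\gamma_0$-regular locking-free meshes $\mathcal T$, with $n\to\infty$, such that the following holds for some constants $c_{\mathcal T}>0$. If a preconditioner $B$ is computed by a linear circuit with
\begin{equation}\label{eq:WD}
W\log\Big(2+\frac{\Delta}{\log n}\Big)\le c\,n\log n,
\end{equation}
then $\kappa(BA_\lambda)\ge c_{\mathcal T}\lambda$ for all $\lambda\ge 0$.
\end{theorem}

On these meshes, preconditioners that are uniform in $\lambda$ need work of order at least $n\log n$ if their depth is $O(\log n)$. If their work is $O(n)$, their depth is at least a positive power of $n$.

We use the auxiliary space lemma in the following form.

\begin{lemma}[\cite{Nep,Xu}]\label{lem:aux}
If $A$ is symmetric positive semidefinite and $\Pi$ is surjective and vanishes on $\ker A$, then
\[
x^T(\Pi A^+\Pi^T)^{-1}x=\min\{u^TAu:\ \Pi u=x\}.
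\]
In particular, suppose that $a_\lambda(Pv,Pv)\le c_1v^TLv$ for all $v$, and that each $u\in\V$ equals, modulo $\RM$, some $Pv$ with $v^TLv\le c_2a_\lambda(u,u)$. Then $\kappa(PL^{-1}P^TA_\lambda)\le c_1c_2$.
\end{lemma}

\section{Elasticity as an auxiliary space}

A \emph{grid matrix of size $m$} is a matrix $G$ with entries in $[-1,1]$ whose rows and columns are placed at the nodes of $\{1,\dots,m\}^3$. Each node carries at most ten rows and ten columns, and $G_{ij}=0$ unless row $i$ and column $j$ are within distance one in the maximum norm.

\begin{theorem}\label{thm:univ}
For every grid matrix $G$ of size $m$ there are a $\gamma_0$-regular locking-free mesh with $n\simeq m^3$ and a matrix $\Pi$ such that
\[
\Pi A_\lambda^+\Pi^T\simeq Q_\lambda:=(I+\lambda G^TG)^{-1}
\qquad\text{for all }\lambda\ge0 .
\]
The matrix $\Pi$ vanishes on $\RM$. It has four nonzero entries in each row and at most one in each column.
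\end{theorem}

The range of $\Pi^T$ lies in that of $A_\lambda$. Hence any $B$ with $\kappa=\kappa(BA_\lambda)<\infty$ can be scaled so that
\begin{equation}\label{eq:transfer}
Q_\lambda\le\Pi B\Pi^T\lesssim\kappa\,Q_\lambda .
\end{equation}

The mesh works like a hydraulic machine. It has small solid parts, on which divergence-free fields must be affine, and closed chambers, in which only the total volume is constrained. Strains of solid parts represent the unknowns, and each chamber enforces one row of $G$. We use cubes of side one throughout the construction and rescale at the end.

\subsection{Closed, open and welded faces}
Take the unit cubes centered at the points of $\mathbb Z^3$. Cut their faces periodically along diagonals, and join each center to the twelve triangles around it. This gives the \emph{macro tetrahedra}. The incenter $c_T$ divides a macro tetrahedron $T$ into four \emph{cones}.

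Let $T$ and $T'$ share the face $F=[v_1,v_2,v_3]$, and put $c=c_T$ and $c'=c_{T'}$. Both incenters project orthogonally into the interior of $F$, so $[c,c']$ crosses $F$ at an interior point $r$. The two cones over $F$ form a bipyramid. We triangulate it in one of three ways, none of which subdivides its boundary.
\begin{itemize}
\item $F$ is \emph{closed}: keep the two cones.
\item $F$ is \emph{open}: join $r$ to the six boundary triangles.
\item $F$ is \emph{welded}: divide the bipyramid into three tetrahedra around $[c,c']$, and keep $[c,c',v_1,v_3]$. Triangulate the union of the other two by joining its six boundary triangles to a point $z$.
\end{itemize}
The point $z$ lies off the plane of $[c,c',v_2]$. It is so close to the barycenter of that triangle that we obtain a triangulation and that $v_1-z$, $v_3-z$, $c-c'$ are linearly independent. Open faces give the Worsey--Farin split, on which linear elements are stable \cite{FGNZ}. Part (b) of the next lemma is a version of that fact.

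Choose the points $z$ periodically. We allow the cube centers to move vertically by at most $\delta$, keeping $c_T$ and $z$ fixed and letting $r$ follow the face. Fix an absolute $\delta>0$ so small that all the conditions above persist and all elements remain uniformly nondegenerate. Cones over faces on the boundary of the domain are not subdivided.

\begin{lemma}\label{lem:local}
Let $Z$ be a face-connected union of a bounded number of macro tetrahedra.

\textup{(a)} Suppose that the interior faces of $Z$ are welded and its other faces are closed. For each $u\in\V$ there is an affine field $\rho$ with $\dv\rho=0$ and $\|u-\rho\|_{L^\infty(Z)}\lesssim\|\dv u\|_{L^2(Z)}$.

\textup{(b)} Suppose that the interior faces of $Z$ are open and none of its faces is welded. Let $f$ be supported in $Z$, constant on each cone and of mean zero. Then $f=\dv v$ for some $v\in\V$ that vanishes outside the interior of $Z$ and satisfies $\|v\|_1\lesssim\|f\|$.
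\end{lemma}

\begin{proof}
Let $\beta_0,\dots,\beta_3$ be the barycentric coordinates of a tetrahedron $[a_0,\dots,a_3]$, and let $z$ be a point with $\beta_k(z)>0$ for $k=1,2,3$. On the three tetrahedra $[z,a_0,a_i,a_j]$, the hat function $\phi_z$ has the gradients $\nabla\beta_k/\beta_k(z)$. Hence, for a vector $w$,
\begin{equation}\label{eq:three}
\dv(w\phi_z)=-t\ \text{ on all three}
\quad\Longleftrightarrow\quad w=t(a_0-z).
\end{equation}
Let $\phi_T$ be the hat function of $c_T$ on the four cones of $T$. Using \eqref{eq:three} at two vertices of $T$, we see that $\dv(w\phi_T)$ is constant on $T$ only if $w=0$.

(a) Suppose that $\dv u=0$ on a welded bipyramid. After subtracting an affine field, $u=0$ on $[c,c',v_1,v_3]$. Put $p=u(z)$ and $q=u(v_2)$. The constraints on $[z,c,c',v_i]$, $i=1,3$, make $p$ parallel to both planes through $c,c',v_i$. Thus $p$ is parallel to $c-c'$.

Let $\mu_i$ be the affine function that vanishes at $c,c',v_i$ and equals one at $v_2$. On the three elements around $[z,v_i]$ we have $u=\mu_iq+(p-\mu_i(z)q)\phi_z$. So \eqref{eq:three} gives
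\[
p-\mu_i(z)q=t_i(v_i-z),\qquad i=1,3,
\]
where $\mu_i(z)>0$. Eliminating $q$ and using the independence of $v_1-z$, $v_3-z$, $c-c'$, we get $t_1=t_3=0$. The function $\mu_1-\mu_3$ vanishes only on the plane of $[c,c',v_2]$, so $q=p=0$. Thus $u$ is affine on the bipyramid.

If $\dv u=0$ on $Z$, it follows that $u$ is affine on each cone, hence on each macro tetrahedron. A welded bipyramid overlaps both of its macro tetrahedra, so $u$ is affine on $Z$. There are finitely many shapes of $Z$, the displacements of the centers range over a compact set, and the kernel of the divergence has constant dimension. Its smallest positive singular value is therefore bounded below, which proves (a).

(b) For an open face $F$, put $b_F=(c-r)\phi_r$. By \eqref{eq:three}, its divergence is $-1$ on one cone over $F$ and a positive constant on the other. Multiples of these fields along a spanning tree of $Z$ match the integral of $f$ on each macro tetrahedron. The map $w\mapsto\dv(w\phi_T)$ is injective, hence onto the three-dimensional space of conewise constants of mean zero on $T$. This matches the remainder, and compactness gives the bound.
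\end{proof}

\subsection{The mesh}
Put $\widehat G=(G,\,-G)$, so that the rows of $\widehat G$ sum to zero. We call the rows and columns of $\widehat G$ \emph{objects}. We first represent them by disjoint connected subgraphs $\Gamma_a$ of the grid graph $\mathbb Z^3$, of bounded diameter.

For a large absolute even integer $\Lambda$, give the rows even colors in $[0,\Lambda/2)$ and the columns odd colors in $(\Lambda/2,\Lambda)$, so that objects of the same color are at distance at least seven. For an object $a$ at the node $\mu$, start with the points of $\Lambda\mu+[-3\Lambda,4\Lambda)^3$ that have at least two coordinates congruent to its color modulo $\Lambda$, and with the unit edges between them. These graphs are connected and disjoint.

Suppose that $\widehat G_{ij}\ne0$, that row $i$ lies at $\mu$, and that $i$ and $j$ have colors $e$ and $o$. Consider the vertical line $\Lambda\mu+(o,e,t)$, $0\le t<3\Lambda$. It meets $\Gamma_i$ when $t\equiv e$ and $\Gamma_j$ when $t\equiv o$, and its other points have no two congruent coordinates. Take the four segments
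\[
[e,o],\quad[o,e+\Lambda],\quad[o+\Lambda,e+2\Lambda],\quad[e+2\Lambda,o+2\Lambda].
\]
Each has odd length. Call its middle edge a \emph{contact}, and add each of the two remaining parts to the graph on which it ends. An interior point of a segment determines the segment and hence $(i,j)$, so the graphs stay disjoint. The row is below the first and fourth contacts and above the other two. We give the contacts the signs $+,-,-,+$. Their midpoints have heights $\frac{e+o}2+\{0,\frac\Lambda2,\frac{3\Lambda}2,2\Lambda\}$, so the signed sum of the midpoints is zero.

Translate all graphs into $\{1,\dots,M-1\}^3$, with $M\simeq m$. The domain is the cube formed by the \emph{cells} $Y_\nu$, $\nu\in\{0,\dots,M\}^3$, where $Y_\nu$ consists of the unit cubes centered at $4\nu+\{-2,-1,0,1\}^3$. Thicken $\Gamma_a$ to a region $D_a$ as follows.
\begin{itemize}
\item A vertex $\nu$ contributes the block of $27$ cubes centered at $4\nu+\{-1,0,1\}^3$.
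\item An edge contributes the slab of nine cubes between two blocks.
\item For a contact, consider the middle cube of its slab, and call the center of that cube a \emph{tip}. The pyramid joining the tip to the bottom face goes to the object below. The pyramid joining it to the top face goes to the object above.
\end{itemize}
Raise the first of the four tips of each pair $(i,j)$ by $\delta\widehat G_{ij}$. These four tips $p$ and their signs $\sigma_p$ then satisfy
\begin{equation}\label{eq:tips}
\sum_p\sigma_p=0,\qquad \sum_p\sigma_p\,p=\delta\widehat G_{ij}\,e_3 .
\end{equation}

For a column $j$, the \emph{solid} $R_j$ is $D_j$. For a row $i$, the \emph{chamber} $C_i$ consists of the pyramids of $D_i$ and of those cubes of $D_i$ whose centers have at least two coordinates divisible by four. The other cubes of $D_i$ form the solid $R_i$. They are the twenty edge and corner cubes of each block and the eight outer cubes of each slab. All solids and chambers are face-connected, and the closed solids are pairwise disjoint. Each macro vertex on $\partial C_i$ is either a cube corner, which lies in $R_i$, or a tip, which lies in the solid of a column.

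The remaining macro tetrahedra form the \emph{exterior} $O$. It contains the \emph{frame}, made of the cubes whose centers have at least two coordinates congruent to $2$ modulo $4$. The frame is face-connected within each cell, and the frames of adjacent cells share a face. Each $O\cap Y_\nu$ is face-connected as well: the exterior part of a slab is attached to the frame, and an unused block is attached to unused slabs.

Finally, weld the faces interior to a solid, open the faces interior to a chamber or to $O$, and close all others. This defines a mesh with $n\simeq m^3$ that is $\gamma_0$-regular for an absolute $\gamma_0$. A field that is continuous, linear on each macro tetrahedron and affine on each solid belongs to $\V$.

\subsection{Spectral equivalence}

\begin{lemma}\label{lem:flux}
Let $u\in\V$, let $\rho_a$ be affine fields, and put $y_j=\partial_3(\rho_j)_3$. For each row $i$,
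\[
\Big|\int_{C_i}\dv(u-\rho_i)-\frac\delta3(\widehat Gy)_i\Big|
\lesssim\max_a\|u-\rho_a\|_{L^\infty(R_a)},
\]
where $a$ ranges over $i$ and the columns $j$ with $\widehat G_{ij}\ne0$.
\end{lemma}

\begin{proof}
The faces on $\partial C_i$ are closed. So the flux of $u-\rho_i$ through $\partial C_i$ is a bounded linear function of its values at the macro vertices there. The cube corners contribute only to the error term. A tip $p$ is the apex of a pyramid with a horizontal base of area one, and contributes $\frac13\sigma_p(u-\rho_i)_3(p)$. Replace $u(p)$ by $\rho_j(p)$. By \eqref{eq:tips}, the four tips of $(i,j)$ then contribute $\frac\delta3\widehat G_{ij}(y_j-\partial_3(\rho_i)_3)$. Sum over $j$ and use $\sum_j\widehat G_{ij}=0$.
\end{proof}

In each column solid $R_j$ choose a vertical cube edge $[v,v+e_3]$, and let $\Theta_j(u)=u_3(v+e_3)-u_3(v)$ be its strain. If $j^+$ and $j^-$ are the two columns of $\widehat G$ that come from column $j$ of $G$, put
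\[
(\Pi u)_j=\Theta_{j^+}(u)-\Theta_{j^-}(u).
\]
Then $G\Pi u=\widehat G\Theta(u)$, and $\Theta_j(u)=\varepsilon_{33}(u)$ on any element containing the edge. Lemma \ref{lem:flux}, with the fields $\rho_a$ from Lemma \ref{lem:local}(a), gives
\begin{equation}\label{eq:bounded}
|\Pi u|\lesssim\|\varepsilon(u)\|,\qquad |G\Pi u|\lesssim\|\dv u\|.
\end{equation}

For the converse, choose for each object $a$ a frame cube $E_a$ within bounded distance of $D_a$, with $E_{j^+}=E_{j^-}$. Put $\chi_i=|C_i|^{-1}1_{C_i}-1_{E_i}$. Fix a column $j$ of $G$ and a point $\xi_j\in R_{j^+}$. Let $U_j$ be linear on each macro tetrahedron, equal to $\operatorname{diag}(-1,0,1)(\xi-\xi_j)$ at the macro vertices $\xi\in R_{j^+}$, and zero at all other macro vertices. The function
\[
\frac\delta3\sum_iG_{ij}\chi_i-\dv U_j
\]
vanishes on the solids and outside a bounded box of cells. Its integral over each chamber is zero by Lemma \ref{lem:flux}. Its total integral is zero, so its integral over $O$ is zero too. Apply Lemma \ref{lem:local}(b) in the chambers and in the part of $O$ inside the box. This corrects $U_j$ to a field $u_j\in\V$ of bounded support and norm, such that $\Pi u_j$ is the $j$th coordinate vector and $\dv u_j=\frac\delta3\sum_iG_{ij}\chi_i$. For any vector $x$, the field $u=\sum_jx_ju_j$ satisfies
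\begin{equation}\label{eq:stable}
\Pi u=x,\qquad |u|_1\lesssim|x|,\qquad\|\dv u\|\lesssim|Gx|.
\end{equation}
By \eqref{eq:bounded} and \eqref{eq:stable},
\[
\min\{a_\lambda(u,u):\Pi u=x\}\simeq|x|^2+\lambda|Gx|^2,
\]
and Lemma \ref{lem:aux} gives the equivalence in Theorem \ref{thm:univ}. Rescaling to the unit cube multiplies $A_\lambda$ by a scalar, which we absorb into $\Pi$.

\subsection{Absence of locking}
It remains to prove \eqref{eq:lock}, which we do before rescaling. Given $u\in H^2$, let $\rho_a$ be the affine field with the same mean and mean gradient as $u$ on $E_a$. Since $E_{j^+}=E_{j^-}$, we have $\widehat Gy=0$ in Lemma \ref{lem:flux}.

Let $U$ be linear on each macro tetrahedron, equal to $\rho_a$ at the macro vertices in $R_a$, and equal to $u$ at all other macro vertices. On each cell face in the boundary of the domain, change the normal component of $U$ at one interior vertex, so that $u-U$ has no flux through that face. The construction is local and reproduces affine fields. By the Bramble--Hilbert lemma, $\|u-U\|_1\lesssim|u|_2$.

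Let $g$ equal $\dv\rho_a$ on $D_a$. On $O\cap Y_\nu$ let it be the constant for which $\int_{Y_\nu}g=\int_{Y_\nu}\dv u$. Then $g$ depends linearly, locally and boundedly on $\dv u$ alone, and constants are reproduced. Poincar\'e's inequality gives $\|g-\dv u\|\lesssim|\dv u|_1$.

We correct $U$ three times. First, $g-\dv U$ vanishes on the solids and has mean zero on each chamber, by Lemma \ref{lem:flux}. We remove it from the chambers by Lemma \ref{lem:local}(b). Second, for each pair of adjacent cells we add a multiple of one field $b_F$, with $F$ between their frames, so that the corrected field has the same flux as $u$ through their interface. The remaining defect in the divergence is supported in $O$ and has mean zero on each $O\cap Y_\nu$. Third, we remove this defect by Lemma \ref{lem:local}(b).

Each correction has $H^1$ norm at most a constant times $|u|_2$; for the second this follows from the trace inequality. The result $u_h$ satisfies $\dv u_h=g$. This proves \eqref{eq:lock} and completes the proof of Theorem \ref{thm:univ}. \qed

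\section{Preconditioning by scalar problems}

\subsection{Inverses of graph Laplacians}
The next lemma is the only place where the signs of the entries of $L$ matter. Its proof uses the classical representation of a Green function by excursions \cite{LJ}. The idea of shortening random walks by random terminals is taken from \cite{DGGP}. We choose the terminals in rounds to avoid a logarithmic loss.

\begin{lemma}\label{lem:green}
Let $L$ be as in \eqref{eq:class}, let $P$ have at most $r$ nonzero entries, and let $d>0$. There are positive semidefinite matrices $B_1,B_2,B_3$ with
\[
PL^{-1}P^T=B_1+B_2,\qquad \operatorname{rank}B_1\lesssim r/d,
\qquad B_3\le B_2\le2B_3,
\]
such that $B_3$ is an integral, with respect to a positive measure, of matrices $vv^T$ in which $v$ has at most $2d$ nonzero entries.
\end{lemma}

\begin{proof}
The vector $L^{-1}\mathbf1$ is positive. Scaling by it, and absorbing the scaling into $P$, we may assume that $L\mathbf1>0$. Consider the continuous-time walk that jumps from $x$ to $y$ at rate $-L_{xy}$ and is killed at rate $(L\mathbf1)_x$. Let the \emph{weight} $\omega(x)$ be the number of nonzero entries in column $x$ of $P$. The weight of a path is the total weight of the distinct states it visits.

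\emph{Step 1. There is a set $S$ with $|S|\lesssim r/d$ such that, from any starting point, the walk killed on reaching $S$ has weight greater than $d$ with probability at most $1/8$.}

Let $U_0=\{\omega>0\}$, and suppose that $\omega(U_{j-1})\le8^{1-j}r$. Put each $x\in U_{j-1}$ into $S_j$ independently with probability $\min\{1,\beta_j\omega(x)\}$, where $\beta_j=(j+10)2^j/d$. Let $p_j(x)$ be the probability that the walk from $x$ collects weight greater than $2^{-j}d$ in $U_{j-1}$ before it reaches $S_j$. A fixed subset of $U_{j-1}$ of such weight misses $S_j$ with probability at most $e^{-j-10}$. Hence $\mathbb E\,p_j(x)\le e^{-j-10}$. Put
\[
U_j=\{x\in U_{j-1}:\ p_j(x)>2^{-j-3}\}.
\]
Then $\mathbb E\,\omega(U_j)\le\omega(U_{j-1})/24$. By Markov's inequality we can fix $S_j$ so that $\omega(U_j)\le8^{-j}r$ and $|S_j|\le3\beta_j8^{1-j}r$. The sets $U_j$ are eventually empty, and $S=\bigcup_jS_j$ has the required size.

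Say that the states in $U_{j-1}\setminus U_j$ have level $j$. Cut the killed walk whenever it reaches a state of $U_0$ whose level is lower than all levels seen before. The part before the first cut has weight zero. For each $j$ at most one piece starts at level $j$, and that piece meets $U_0$ only in $U_{j-1}$. By the strong Markov property, its weight exceeds $2^{-j}d$ with probability at most $2^{-j-3}$. Summing over $j\ge1$ proves the claim.

\emph{Step 2. Excursions.} Let $L_*$ be the principal submatrix of $L$ on the complement of $S$, and extend its inverse by zero. Then $L^{-1}-L_*^{-1}$ is positive semidefinite, of rank at most $|S|$. Put $B_2=PL_*^{-1}P^T$ and $B_1=PL^{-1}P^T-B_2$.

From now on $X_t$ is the walk killed on $S$, with laws $\mathbb P_x$, lifetime $\zeta$ and killing rates $k=L_*\mathbf1$. Put $\nu=\sum_xk_x\mathbb P_x$. The measure $\nu$ is invariant under time reversal. Indeed, a sequence of states $x_0,\dots,x_N$ has mass
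\[
k_{x_0}k_{x_N}\prod_{i<N}|L_{x_ix_{i+1}}|\Big/\prod_{i\le N}L_{x_ix_i},
\]
and the holding times are independent exponentials with rates $L_{x_ix_i}$.

Let $\tau_x$ be the total time spent at $x$. Then $\int\tau\,d\nu=L_*^{-1}k=\mathbf1$. For a vector $g$, put $Z=g^T\tau$ and $\varphi=L_*^{-1}g$. The Markov property gives
\begin{equation}\label{eq:exc}
\int Z^2d\nu=2\int\!\!\int_0^\zeta g(X_t)\varphi(X_t)\,dt\,d\nu=2g^TL_*^{-1}g .
\end{equation}

\emph{Step 3. Heavy paths carry at most half of \eqref{eq:exc}.} Let $\mathcal H$ be the event that the path has weight greater than $2d$. Let $\sigma$ be the first time at which its weight exceeds $d$, with $\sigma=\zeta$ if there is none. Setting $g$ and $\varphi$ to zero after killing, the process
\[
M_t=\int_0^tg(X_{t'})\,dt'+\varphi(X_t)
\]
is the conditional expectation of $Z$ given the path up to time $t$. Its predictable quadratic variation grows at rate $\Gamma(X_t)$, where
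\[
\Gamma(x)=k_x\varphi(x)^2+\sum_{y\notin S}|L_{xy}|(\varphi(x)-\varphi(y))^2 .
\]
Note that $\sum_{x\notin S}\Gamma(x)\le2\varphi^TL_*\varphi=\int Z^2d\nu$.

On $\mathcal H$, the path from time $\sigma$ onward has weight greater than $d$. Step 1 therefore gives
\[
\int_{\mathcal H}M_\sigma^2\,d\nu\le\frac18\int M_\sigma^2\,d\nu\le\frac18\int Z^2d\nu .
\]
For $t<\zeta$, the condition $t\ge\sigma$ says that the past of the path has weight greater than $d$. By time reversal we may replace the past by the future, and then Step 1 and $\int\tau\,d\nu=\mathbf1$ give
\[
\int(Z-M_\sigma)^2d\nu=\int\!\!\int_\sigma^\zeta\Gamma(X_t)\,dt\,d\nu
\le\frac18\sum_{x\notin S}\Gamma(x)\le\frac18\int Z^2d\nu .
\]
Together these yield $\int_{\mathcal H}Z^2d\nu\le\frac12\int Z^2d\nu$ for every $g$. By \eqref{eq:exc}, the matrix
\[
B_3=\frac12\int_{\mathcal H^c}(P\tau)(P\tau)^Td\nu
\]
satisfies $B_3\le B_2\le2B_3$. Outside $\mathcal H$, the vector $P\tau$ has at most $2d$ nonzero entries.
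\end{proof}

\subsection{The lower bound}
We need a grid matrix with a large kernel that is far from all sparse vectors. We combine a tensor product code with a repetition code, in the spirit of geometrically local codes \cite{BPT}.

There are absolute constants $c_0,C_0>0$ such that, for all large $\ell$, some $\ell\times2\ell$ matrix $\Phi$ with entries $\pm\ell^{-1/2}$ has operator norm at most $C_0$ and satisfies
\begin{equation}\label{eq:rip}
\tfrac12|\xi|\le|\Phi\xi|\le\tfrac32|\xi|
\quad\text{if $\xi$ has at most $c_0\ell$ nonzero entries.}
\end{equation}
Indeed, random signs give \eqref{eq:rip} with high probability \cite{BDDW}. The norm bound follows by splitting a vector into a bounded number of sparse parts.

Place unknowns $X_{abz},Y_{abz},Y'_{abz}$ at the nodes $(a,b,z)$ with $1\le a,b\le2\ell$ and $1\le z\le\ell$. Let $G_0$ be the grid matrix whose rows are
\begin{gather*}
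X_{a,b,z+1}-X_{abz}\quad(z<\ell),\\
Y_{abz}-Y_{a-1,b,z}-\Phi_{za}X_{abz},\qquad Y_{2\ell,b,z},\\
Y'_{abz}-Y'_{a,b-1,z}-\Phi_{zb}X_{abz},\qquad Y'_{a,2\ell,z},
\end{gather*}
where terms with an index zero are omitted. Let $J$ be the map $x=(X,Y,Y')\mapsto X$. Regard each layer $X_z$ as a $2\ell\times2\ell$ matrix, and put
\[
\Psi X=\big(X_z-X_1,\ \Phi X_z,\ X_z\Phi^T\big)_{z=1}^\ell .
\]

\begin{lemma}\label{lem:code}
\textup{(a)} We have $\dim\ker G_0\ge\ell^2$, and $|x|\lesssim|Jx|$ on $\ker G_0$.

\textup{(b)} If $X$ has at most $c_0^2\ell^3/2$ nonzero entries, then $|X|\lesssim|\Psi X|$.

\textup{(c)} We have $\Psi J=\Psi'G_0$ for a matrix $\Psi'$ with $|\Psi'|^2\lesssim\ell^4$.
\end{lemma}

\begin{proof}
(a) Kernel vectors have equal layers $X_z\in\ker\Phi\otimes\ker\Phi$, and $Y,Y'$ are determined as partial sums. For each $a$ we have $\sum_{b,z}Y_{abz}^2\le C_0^2|X_1|^2$. Hence $|Y|^2\le2C_0^2|X|^2$, and the same holds for $Y'$.

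(b) At least half of the layers have at most $c_0^2\ell^2$ nonzero entries. Write such a layer as $X_z=X'+X''$, where $X'$ keeps the columns with at most $c_0\ell$ nonzero entries. Then $X''$ has at most $c_0\ell$ nonzero columns, so its rows are sparse. By \eqref{eq:rip},
\[
|X'|\le2|\Phi X_z|,\qquad
|X''|\le2|X''\Phi^T|\le2|X_z\Phi^T|+2C_0|X'| .
\]
Summing over these layers and using the differences $X_z-X_1$, we obtain $\ell|X_1|^2\lesssim|\Psi X|^2$. The same differences then control all layers.

(c) An entry of $X_z-X_1$ is a sum of at most $\ell$ rows of $G_0$. Further,
\[
(\Phi X_z)_{z'b}=\sum_a\Phi_{z'a}X_{abz'}+\sum_a\Phi_{z'a}(X_{abz}-X_{abz'}).
\]
The first sum combines $2\ell+1$ rows with coefficients $\pm1$. The second combines at most $2\ell^2$ rows with coefficients $\pm\ell^{-1/2}$. The entries of $X_z\Phi^T$ are treated in the same way. So each of the $8\ell^3$ rows of $\Psi'$ has squared norm $O(\ell)$.
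\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\ell=\lceil C_1\sqrt s\,\rceil$, with $C_1$ a large absolute constant, and let $m\ge2\ell$. Let $G$ be the direct sum of $\lfloor m/(2\ell)\rfloor^3$ copies of $G_0$, placed in disjoint subcubes. Take the mesh of Theorem \ref{thm:univ}.

Let $\lambda>0$, and let $B=PL^{-1}P^T$ have density $s$ and finite condition number $\kappa$. The matrix $\Pi P$ has at most $sn$ nonzero entries. So for one of the copies, the rows of $\Pi P$ that belong to its unknowns $X$ form a matrix $P_0$ with $O(s\ell^3)$ nonzero entries. Put $B_0=P_0L^{-1}P_0^T$ and $Q=(I+\lambda G_0^TG_0)^{-1}$. Taking principal submatrices in \eqref{eq:transfer}, we get
\[
JQJ^T\le B_0\lesssim\kappa\,JQJ^T .
\]
The matrix $Q$ dominates the orthogonal projection onto $\ker G_0$. By Lemma \ref{lem:code}(a), at least $\ell^2$ eigenvalues of $B_0$ are bounded below by an absolute positive constant.

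Apply Lemma \ref{lem:green} to $B_0$ with $d=c_0^2\ell^3/4$. Then $B_1$ has rank $O(s)$, which is at most $\ell^2/2$ if $C_1$ is large. So at least $\ell^2/2$ eigenvalues of $B_2$ are bounded below. Lemma \ref{lem:code}(b) applies to every vector in the integral that defines $B_3$. Therefore
\begin{align*}
\ell^2\lesssim\tr B_2\le2\tr B_3
&\lesssim\tr(\Psi B_3\Psi^T)\le\tr(\Psi B_0\Psi^T)\\
&\lesssim\kappa\tr(\Psi'G_0QG_0^T\Psi'^T)\lesssim\kappa\,\ell^4/\lambda .
\end{align*}
The last step uses $G_0QG_0^T\le\lambda^{-1}I$ and Lemma \ref{lem:code}(c). Thus $\kappa\gtrsim\lambda/\ell^2\simeq\lambda/s$. Since $\kappa\ge1$, the proof is complete.
\end{proof}

\subsection{A matching preconditioner}\label{sec:upper}
We now prove Theorem \ref{thm:main}(b), and constants may depend on $\gamma$. The method is an overlapping Schwarz method. As in the theory for $H(\dv)$ \cite{AFW}, its analysis localizes a vector potential. We use three standard facts.

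First, the Scott--Zhang operator $I_h$ is a local projection onto $\V$ with $|v-I_hv|_j\lesssim h^{k-j}|v|_k$ for $0\le j\le1\le k\le2$ \cite{SZ}. Second, every $u\in H^1(\Omega)^3$ can be written on $\Omega$ as
\begin{equation}\label{eq:reg}
u=w+\curl\psi,\qquad\|w\|_1\lesssim\|\dv u\|,\qquad
\|\psi\|_{H^2(\mathbb R^3)}\lesssim\|u\|_1 .
\end{equation}
This follows from the regularized Poincar\'e operators of \cite{CM} and an extension of $\psi$. Third, $L^2(\mathbb R^3)^3$ has an orthonormal basis of compactly supported wavelets $\psi_\alpha$, with levels $|\alpha|\ge0$, such that $\|\sum c_\alpha\psi_\alpha\|_k^2\simeq\sum4^{k|\alpha|}c_\alpha^2$ for $0\le k\le3$ \cite{Me}.

Let $H=2^{-j_0}$ with $h\le H\le1$, and put $\theta=1+\lambda h^2/H^2$. Let $\{\chi_i\}$ be a smooth partition of unity on $\Omega$ at scale $H$, with bounded overlap. Let $\V_i$ be spanned by the nodal basis fields within distance $h$ of the support of $\chi_i$. The auxiliary variables are $v\in\V$, the coefficients $c_\alpha$ of the wavelets with $|\alpha|\le j_0$ that meet $\Omega$, and $u_i\in\V_i$. The transfer operator maps them to
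\[
v+I_h\curl\sum_\alpha c_\alpha\psi_\alpha+\sum_iu_i,
\]
and the auxiliary energy is
\begin{equation}\label{eq:auxenergy}
(1+\lambda)\|v\|_1^2+\theta\sum_\alpha16^{|\alpha|}c_\alpha^2
+\sum_i\big(a_\lambda(u_i,u_i)+H^{-2}\|u_i\|^2\big).
\end{equation}

\emph{Boundedness.} For $\psi_H=\sum_{|\alpha|\le j_0}c_\alpha\psi_\alpha$ we have
\[
\|\dv I_h\curl\psi_H\|\lesssim|(I-I_h)\curl\psi_H|_1
\lesssim h\|\psi_H\|_3\lesssim\frac hH\|\psi_H\|_2 .
\]
With the bounded overlap, this shows that the energy $a_\lambda$ of the transferred field is at most a constant times \eqref{eq:auxenergy}.

\emph{Stability.} Let $u\in\V$ be orthogonal to $\RM$, so that $\|u\|_1\lesssim\|\varepsilon(u)\|$ by Korn's inequality. In \eqref{eq:reg} write $\psi=\psi_H+\eta$, where $\psi_H$ collects the levels up to $j_0$. Then $\|\eta\|_k\lesssim H^{2-k}\|u\|_1$ for $k=0,1,2$. We have
\[
u=I_hw+I_h\curl\psi_H+\sum_iu_i,\qquad
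u_i=I_hz_i,\quad z_i=\curl(\chi_i\eta).
\]
The first two terms of \eqref{eq:auxenergy} are $\lesssim\theta a_\lambda(u,u)$, and
$\sum_i(|u_i|_1^2+H^{-2}\|u_i\|^2)\lesssim\|u\|_1^2$.

It remains to estimate $\|\dv u_i\|\lesssim|z_i-I_hz_i|_1$. Put $r=I_h\curl\eta$ and $e=\curl\eta-r$. Since $I_hu=u$, we have $e=-(I-I_h)(w+\curl\psi_H)$, and so
\[
|e|_1+h^{-1}\|e\|\lesssim\|\dv u\|+\frac hH\|u\|_1 .
\]
Write $z_i=\chi_ie+z_i'$ with $z_i'=\chi_ir+\nabla\chi_i\times\eta$. The field $z_i'$ is continuous and lies in $H^2$ on each element $T$. Since $r$ is piecewise linear and $|r|_1+H^{-1}\|r\|\lesssim\|u\|_1$, we have
\[
\sum_i\sum_T|z_i'|_{H^2(T)}^2\lesssim H^{-2}\|u\|_1^2 .
\]
As $I_h$ is an $H^1$-stable projection, $|z_i'-I_hz_i'|_1$ is bounded by a constant times the nodal interpolation error. Hence
\[
\sum_i\|\dv u_i\|^2\lesssim\|\dv u\|^2+\frac{h^2}{H^2}\|u\|_1^2 .
\]
Thus \eqref{eq:auxenergy} is $\lesssim\theta a_\lambda(u,u)$, and Lemma \ref{lem:aux} gives $\kappa\lesssim\theta$.

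\emph{Density.} For each component of $v$, replace $\|\cdot\|_1^2$ by the equivalent form $hL_{\mathcal T}+h^3I$, where $L_{\mathcal T}$ is the graph Laplacian of the mesh. This part of the transfer has $n$ nonzero entries. The wavelet block is diagonal, and its transfer has $O(\log n)$ entries in each row.

In each $\V_i$ choose a basis that is orthonormal for the local energy, by nested dissection \cite{Ge}. In a cube of side $th$, the $O(t^2)$ nodes within distance $h$ of the three midplanes separate eight uncoupled groups. Orthonormalize the groups recursively, and then the basis fields of the separator, each of which acquires $O(t^3)$ nodal values. The number of nonzero entries satisfies $N(t)\le8N(t/2)+O(t^5)$, so $N(t)=O(t^5)$. There are $O(H^{-3})$ patches with $t\lesssim H/h$, and their block of $L$ is the identity.

The preconditioner therefore has the form \eqref{eq:class}, with density $O(H^2/h^2+\log n)$. Choosing $H^2/h^2$ comparable to a small multiple of $s$ proves Theorem \ref{thm:main}(b). \qed

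\section{General linear preconditioners}

We prove Theorem \ref{thm:circuit} by the dimension argument of Shoup and Smolensky \cite{SS}; see also \cite{KV}. Products of entries of a matrix computed by a small shallow circuit span a space of small dimension. We construct a grid matrix for whose kernel the corresponding dimension is large. Straight paths are singled out by convexity, a device familiar from distance preservers \cite{CE}.

Let $K$ be a large even integer, $w=K^5$ and $N=K^2w$. A \emph{line} is a pair of integers $l=(x_0,a)$ with $0\le x_0<K^3$ and $0\le a<w$. It has slope $a(l)=a$ and passes through the points $(i,x_0+ia)$, $0\le i\le K$. A \emph{coloring} assigns $\sigma_l(i)\in\{0,1\}$ to each line and each $i$, with $\sigma_l(0)=0$. The \emph{signature} of a set $X$ of lines records, for each point $(i,x)$ with $i\ge1$, how many $l\in X$ pass through it with $\sigma_l(i)=1$.

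\begin{lemma}\label{lem:lines}
For some coloring and an absolute constant $c_1>0$, the sets of $N$ lines have at least $K^{c_1N}$ different signatures.
\end{lemma}

\begin{proof}
Divide the lines into $N$ groups of $K$ lines of equal slope, and consider the $K^N$ sets $X$ that contain one line from each group. We use only the $N$ points with $K/2<i\le K$ and $0\le x<2Kw$. Let $d_X$ count the lines of $X$ through such a point.

Each of these points lies on at most $3K^2$ lines, all in different groups. For a uniformly random $X$ it follows that $\mathbb E\,d_X^2\le10K^2$. So at least half of the sets satisfy $\sum d_X^2\le20K^2N$. At most $2^NK^{N/2}$ sets agree with a given one in more than half of the groups. A greedy choice therefore gives at least $K^{N/4}$ sets that satisfy the bound and differ pairwise in at least half of the groups.

For two of them, let $d$ count the lines of their symmetric difference. Then $\sum d\ge KN/2$ and $\sum d^2\le80K^2N$. By the Cauchy--Schwarz inequality, at least $N/1280$ points have $d\ge K/4$. Choose the colors independently and uniformly. At each such point the two signatures agree with probability at most $d^{-1/2}\le K^{-1/4}$, independently of the other points. So they agree everywhere with probability at most $K^{-N/5120}$. A union bound over a subfamily of $\lfloor K^{N/10240}\rfloor$ sets completes the proof.
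\end{proof}

Fix this coloring. For $0\le x,y<2Kw$, $\sigma\in\{0,1\}$ and $1\le i\le K$, consider the recurrence
\begin{align*}
\tilde z_i(x,\sigma,y)&=\sum_{l\ni(i,x),\ \sigma_l(i)=\sigma}
\eta^{a(l)^2}\,z_{i-1}\big(x-a(l),\sigma_l(i-1),y\big),\\
z_i(x,\sigma,y)&=\sum_{0\le b<w}\theta_{i,x,\sigma,y,b}\,\tilde z_i(x,\sigma,y-b).
\end{align*}
The parameters $\eta$ and $\theta$ lie in $[0,1]$, and values out of range are zero. The \emph{inputs} are the $k=K^9$ values $z_0(x,0,y)$ with $x<K^3$ and $y<Kw$. All other values of $z_0$ are zero.

Each of these $2K$ moves has the form $z'(x)=\sum_{a<w}g(x,a)z(x-a)$ in one coordinate, with $2\times2$ matrices $g$. It can be carried out on $w+1$ consecutive grid planes by
\begin{gather*}
\alpha_0=z,\qquad\alpha_{a+1}(x)=\alpha_a(x-1),\\
\beta_0=0,\qquad\beta_{a+1}(x)=\beta_a(x)+g(x,a)\alpha_a(x),
\end{gather*}
with $z'=\beta_w$. The equations that define the unknowns other than the inputs form a grid matrix $G(\eta,\theta)$ of size $m\simeq Kw$. Let $E$ be the injection of the input coordinates. There is a unique matrix $Z=Z(\eta,\theta)$ with $GZ=0$ and $E^TZ=I$, and its entries are polynomials. Put $t=(Kw)^3$, so that $t=k^2\simeq m^3$.

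\begin{lemma}\label{lem:products}
At least $K^{c_1t}$ products of $t$ entries of $Z$ are linearly independent as polynomials in $(\eta,\theta)$.
\end{lemma}

\begin{proof}
Give $\eta$ degree one and $\theta_{i,x,\sigma,y,b}$ degree $b^2$. For a line $l=(x_0,a)$ and a pair $(y_0,b)$ with $0\le y_0<Kw$ and $0\le b<w$, consider the coefficient of $z_0(x_0,0,y_0)$ in $z_K(x_0+Ka,\sigma_l(K),y_0+Kb)$. It is a sum over paths whose steps $(a_i,b_i)$ add up to $(Ka,Kb)$. Such a path has degree $\sum_i(a_i^2+b_i^2)$. By strict convexity the coefficient has a unique monomial of lowest degree, namely
\[
\eta^{Ka^2}\prod_{i=1}^K\theta_{i,\,x_0+ia,\,\sigma_l(i),\,y_0+ib,\,b}.
\]
Different pairs $(y_0,b)$ use disjoint sets of variables $\theta$ in these monomials.

For each of the $Kw^2$ pairs choose a set of $N$ lines, and multiply the corresponding $NKw^2=t$ entries. The product has a unique monomial of lowest degree, which determines all the signatures. Lemma \ref{lem:lines} gives at least $K^{c_1t}$ different such monomials, and the corresponding products are linearly independent.
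\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circuit}]
Consider an unlabeled circuit for matrices of the same shape as $Z$, with $W'$ edges and depth $\Delta'\ge1$. Call it \emph{small} if
\[
\binom{W'+t\Delta'}{W'}<K^{c_1t}.
\]
The entries that it computes are polynomials of degree at most $\Delta'$ in the labels. So their $t$-fold products lie in a space whose dimension is at most this binomial coefficient. For a small circuit, Lemma \ref{lem:products} thus gives a polynomial in the matrix entries that vanishes on every matrix computed by the circuit, but not identically on $Z(\eta,\theta)$.

Up to isolated vertices there are finitely many small circuits. Fix $(\eta,\theta)$ at which none of the corresponding polynomials vanishes. Then $Z$ has a positive distance $\delta_G$ from all matrices computed by small circuits. Take the mesh of Theorem \ref{thm:univ} for this $G$. It has $n\simeq t=K^{18}$.

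Let $B$ satisfy \eqref{eq:WD}, and let $\lambda>0$ and $\kappa=\kappa(BA_\lambda)<\infty$. Then $B$ has rank at least $n-6$, so $W\ge n-6$. Put
\[
\tilde B=\Pi B\Pi^T,\qquad Y=\tilde BE(E^T\tilde BE)^{-1}.
\]
The last factor is a $k\times k$ matrix, and $k^2\simeq n$. Hence $Y$ has a circuit with $W'\lesssim W$ and $\Delta'\le\Delta+3$. The function $x\mapsto x\log(e+A/x)$ is increasing for $A>0$, so \eqref{eq:WD} gives
\[
\log\binom{W'+t\Delta'}{W'}\le W'\log\Big(e+\frac{et\Delta'}{W'}\Big)
\lesssim c\log(1/c)\,n\log n .
\]
For a sufficiently small absolute $c$ this circuit is small, and therefore $|Y-Z|\ge\delta_G$.

The vector $Y\xi$ minimizes $x^T\tilde B^{-1}x$ subject to $E^Tx=\xi$. Scaling $B$ does not change $Y$, so we may use \eqref{eq:transfer}. It gives
\[
\lambda|GY\xi|^2\lesssim\kappa\,(Y\xi)^T\tilde B^{-1}Y\xi
\le\kappa\,(Z\xi)^T\tilde B^{-1}Z\xi\le\kappa|Z\xi|^2 .
\]
We have $E^T(Y-Z)=0$ and $GZ=0$, and $G$ is injective on $\ker E^T$. Hence $\delta_G^2\le|Y-Z|^2\le C_G\kappa/\lambda$, which is the claim.
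\end{proof}

\section{Concluding remarks}

For linear elements on quasi-uniform tetrahedral meshes of a cube, scalar auxiliary spaces of density $s$ reduce the worst-case condition number to order $1+\lambda/s$ and no further, in the range $C\log n\le s\le cn^{2/3}$. Linear growth in $\lambda$, as found by Brannick and Cho in the plane, is thus unavoidable in three dimensions for additive methods with sparse transfers, even when the discretization does not lock. The fields in \eqref{eq:stable} vanish on the boundary, so both lower bounds also hold for the clamped problem.

The lower bounds concern specially constructed meshes. They say nothing about typical meshes, two dimensions or elements of higher degree. In Theorem \ref{thm:circuit} we have not estimated $c_{\mathcal T}$. That theorem also leaves open nonlinear preconditioners and methods whose depth is a power of $n$, such as W-cycles.

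\end{document}
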